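\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\AS}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\EX}{\mathcal{EX}}
\newcommand{\lin}{\textbf{in}}
\newcommand{\out}{\textbf{out}}
\newcommand{\undec}{\textbf{undec}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{On Inverting Preference-Based Reductions under the Complete Semantics: One Short Proof for Four Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In preference-based argumentation, a reduction uses preferences between arguments to turn attacks into defeats. The associated inverse problem asks whether some preference ordering, with ties allowed, makes a given labelling of a finite framework complete after the reduction. Zaninotto, Yun, Oren and Vesic showed that this can be decided in polynomial time for each of the four standard reductions, treating them one at a time. We give a single short proof for all four. Every argument starts at the top rank, and an argument which violates a local condition is moved down by one. A monotonicity property shared by the reductions shows that each such move is forced. With $n$ arguments and $m$ attacks, the procedure finds an ordering, or establishes that there is none, in time $O(n(n+m))$. We also give short proofs of the known characterisations of the positive instances of the first three reductions.
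\end{abstract}

\section{Introduction}

Abstract argumentation \citep{dung1995} models a debate as a directed graph of arguments and attacks, from which a semantics determines the arguments that can be accepted. Preference-based argumentation \citep{amgoud1998,kaci2018} adds an ordering of the arguments by strength. Before the semantics is applied, a \emph{reduction} decides what becomes of an attack on a stronger argument: it may be kept, dropped, reversed or made mutual.

When eliciting or explaining preferences, one needs to run this process backwards, from a reasoner's conclusions to an ordering which accounts for them \citep{mahesar2018,mahesar2024}. \citet{zaninotto2026} asked when such an ordering exists, for conclusions given as a labelling that must become complete. Their main result is that the question can be answered in polynomial time for each of the four reductions of \citet{kaci2018}. Their proof encodes orderings as functions on attacks and introduces an auxiliary class of graphs for each reduction. Three of the reductions are then settled by characterising their positive instances. The fourth requires an elimination of the rejected arguments, an inductive proof of equivalence with a ranking problem, and an iterative algorithm for that problem.

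In this paper we show that a plain form of the last ingredient, an iteration on ranks, proves the entire result by itself. In all four reductions, promoting the \emph{other} arguments can neither give an argument a new target nor deprive it of a defeater. Completeness can be expressed by requirements on individual arguments that only forbid targets or demand defeaters. An argument that violates its requirements therefore cannot be helped by demoting others, and must itself be demoted. For finite frameworks and orderings with ties, we contribute the following.

\begin{enumerate}
  \item A self-contained proof of the main result of \citet{zaninotto2026} with no case distinction between reductions (Propositions~\ref{prop:local}--\ref{prop:main}). It constructs an ordering whenever one exists, in time $O(n(n+m))$ for $n$ arguments and $m$ attacks. This is within the $O(n^3)$ bound that they give for the fourth reduction.
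  \item Short proofs of their characterisations for the first three reductions, and of the inclusions between the four problems. The proof of the main result does not use these.
\end{enumerate}

Section~\ref{sec:background} fixes the definitions, and Section~\ref{sec:main} contains the proofs. Section~\ref{sec:related} compares them with earlier work and identifies the ideas we borrow. Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

We work with the frameworks of \citet{dung1995} and the labellings of \citet{caminada2006}.

\begin{definition}[AAF]
An \emph{abstract argumentation framework} (AAF) $\AS=(\A,\C)$ consists of a finite set $\A$ of arguments and an attack relation $\C\subseteq\A\times\A$.
\end{definition}

Throughout, $n=|\A|$ and $m=|\C|$. Arguments $a$ and $b$ are \emph{adjacent} if $(a,b)\in\C$ or $(b,a)\in\C$. Connected components and distances refer to adjacency. A self-attacking argument is adjacent to itself and forms a directed cycle.

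A \emph{labelling} $l=(I,O,U)$ partitions $\A$ into the (possibly empty) sets of arguments labelled $\lin$, $\out$ and $\undec$. We write $\AS_U$ for the subgraph of $\AS$ induced by $U$.

\begin{definition}[Complete labelling]\label{def:complete}
A labelling $(I,O,U)$ is \emph{complete} in an AAF if, for each argument $a$,
\begin{itemize}
  \item $a\in I$ iff all attackers of $a$ are in $O$, and
  \item $a\in O$ iff some attacker of $a$ is in $I$.
\end{itemize}
\end{definition}

A \emph{preference ordering} on $\AS$ is a reflexive and transitive relation $\preceq$ on $\A$ under which any two arguments of the same connected component are comparable.\footnote{These are the CC-wise total orders of \citet{zaninotto2026}. Their definition of a total order mentions antisymmetry, but their examples and proofs allow distinct arguments to be tied, and their characterisations depend on this. We allow ties as they do.} We read $b\preceq a$ as ``$a$ is at least as preferred as $b$'', and write $b\prec a$ if moreover $a\not\preceq b$.

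\begin{definition}[Reductions]\label{def:reductions}
Let $\preceq$ be a preference ordering on $\AS=(\A,\C)$. \emph{Reduction $i$} produces the AAF $\AS^i_\preceq=(\A,\C_i)$, where
\begin{itemize}
  \item $(a,b)\in\C_1$ iff either $(a,b)\in\C$ and $b\preceq a$, or $(b,a)\in\C$ and $b\prec a$ \citep{amgoud2010};
  \item $(a,b)\in\C_2$ iff $(a,b)\in\C$ and, in addition, $b\preceq a$ or $(b,a)\notin\C$ \citep{kaci2018};
  \item $\C_3=\C_1\cup\C_2$ \citep{kaci2018};
  \item $(a,b)\in\C_4$ iff $(a,b)\in\C$ and $b\preceq a$ \citep{amgoud2002}.
\end{itemize}
When $(a,b)\in\C_i$, we say that $a$ \emph{defeats} $b$.
\end{definition}

\begin{example}\label{ex:running}
Let $\A=\{a,b,c\}$ and $\C=\{(b,a),(b,c),(c,b)\}$, and let $l=(\{a\},\emptyset,\{b,c\})$. The attack of $b$ on $a$ prevents $l$ from being complete. If $b$ and $c$ are tied below $a$, Reduction 4 removes just this attack, and $l$ becomes complete.
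\end{example}

\section{Inverting Preference-Based Reductions}\label{sec:main}

For $i\in\{1,2,3,4\}$, the problem $\EX_i$ of \citet{zaninotto2026} is the following.

\begin{quote}
The input is an AAF $\AS$ and a labelling $l=(I,O,U)$. Decide whether $l$ is complete in $\AS^i_\preceq$ for some preference ordering $\preceq$ on $\AS$.
\end{quote}

We represent orderings by \emph{rankings} $r\colon\A\to\mathbb{Z}$. A ranking defines the ordering in which $b\preceq a$ iff $r(b)\le r(a)$. We denote the reduced framework by $\AS^i_r$, and call $r$ a \emph{solution} if $l$ is complete in it. Conversely, given a preference ordering $\preceq$, let $s(a)=|\{c\in\A\mid c\preceq a\}|$. Then $b\preceq a$ implies $s(b)\le s(a)$, and $b\prec a$ implies $s(b)<s(a)$. The reductions only compare adjacent arguments, and these are comparable, so $\AS^i_s=\AS^i_\preceq$. Hence \emph{an instance of $\EX_i$ is positive iff it has a solution with values in $\{1,\dots,n\}$.}

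Next, we express completeness as one requirement per argument. Let
\[
  K=(I\times I)\cup(I\times U)\cup(U\times I).
\]

\begin{definition}[Satisfied argument]\label{def:satisfied}
Given $l=(I,O,U)$, an argument $a$ is \emph{satisfied} in an AAF if
\begin{itemize}
  \item[\textup{(S1)}] $a$ attacks no $b$ with $(a,b)\in K$;
  \item[\textup{(S2)}] if $a\in O$, then $a$ has an attacker in $I$; and
  \item[\textup{(S3)}] if $a\in U$, then $a$ has an attacker in $U$.
\end{itemize}
\end{definition}

Definition~\ref{def:complete} detects an unwanted attack at its target, whereas (S1) charges it to its source. This choice is what will make satisfaction monotone.

\begin{proposition}\label{prop:local}
A labelling is complete in an AAF if and only if every argument is satisfied.
\end{proposition}

\begin{proof}
In a complete labelling, all attackers and all targets of arguments in $I$ lie in $O$, which gives (S1). Condition (S2) is part of the definition. An argument in $U$ has an attacker outside $O$ and no attacker in $I$, which gives (S3).

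Conversely, let every argument be satisfied. If $a\in I$, all its attackers are in $O$ by (S1); if $a\notin I$, it has an attacker outside $O$ by (S2) or (S3). If $a\in O$, it has an attacker in $I$ by (S2); if $a\notin O$, it has none by (S1).
\end{proof}

\subsection{Preference-based Reductions 1--4: Lowering ranks}

Fix any $i\in\{1,2,3,4\}$. In Definition~\ref{def:reductions}, the condition for $a$ to defeat $b$ refers to the ordering only through $b\preceq a$ and $b\prec a$, and neither is negated. In terms of ranks:
\begin{equation}
  \text{if $a$ defeats $b$, it still does after any change of $r$ that does not decrease $r(a)-r(b)$.}\tag{M}
\end{equation}
We write $s\le r$ when $s(b)\le r(b)$ for all $b\in\A$.

\begin{proposition}\label{prop:monotone}
Let $s\le r$ be rankings with $s(a)=r(a)$. If $a$ is satisfied in $\AS^i_s$, then it is satisfied in $\AS^i_r$.
\end{proposition}

\begin{proof}
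For each $b$ we have $r(a)-r(b)\le s(a)-s(b)$ and $s(b)-s(a)\le r(b)-r(a)$. By (M), in passing from $s$ to $r$ the argument $a$ gains no target and loses no defeater. The former preserves (S1), and the latter preserves (S2) and (S3).
\end{proof}

\begin{algorithm}[ht]
\caption{Deciding $\EX_i$}\label{alg:lower}
\begin{algorithmic}[1]
\State $r(a)\gets n$ for all $a\in\A$
\While{some argument $a$ is not satisfied in $\AS^i_r$}
  \State $r(a)\gets r(a)-1$
  \If{$r(a)=0$} \Return \textbf{NO} \EndIf
\EndWhile
\State \Return \textbf{YES}, $r$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Main result]\label{prop:main}
For each $i\in\{1,2,3,4\}$, Algorithm~\ref{alg:lower} decides $\EX_i$ and returns a solution for every positive instance. It can be implemented to run in time $O(n(n+m))$, and hence in time $O(n^3)$.
\end{proposition}

\begin{proof}
Each argument is lowered at most $n$ times, so the algorithm halts. If it answers \textbf{YES}, then $r$ is a solution by Proposition~\ref{prop:local}.

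Suppose that the instance is positive, and let $s\colon\A\to\{1,\dots,n\}$ be a solution. We claim that $s\le r$ throughout the run. This holds initially. An argument $a$ which is about to be lowered is satisfied in $\AS^i_s$ but not in $\AS^i_r$, so Proposition~\ref{prop:monotone} excludes $s(a)=r(a)$. Thus $s(a)\le r(a)-1$, and the claim is preserved. Consequently no rank reaches $0$, and the answer is \textbf{YES}.

There are at most $n^2$ iterations, so the running time is polynomial. For the stated bound, store three counts for each argument: its outgoing defeats in $K$, its defeaters in $I$, and its defeaters in $U$. These determine whether it is satisfied. Keep the unsatisfied arguments in a doubly linked list. Building these data, the attack matrix and the adjacency lists takes time $O(n^2)$. Lowering $a$ only affects defeats between $a$ and its $\deg(a)$ adjacent arguments, so the update takes time $O(1+\deg(a))$. The total is $O\big(n\sum_{a}(1+\deg(a))\big)=O(n(n+m))$.
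\end{proof}

\begin{example}[Cont'd]
Under Reduction 4, the ranks of $(a,b,c)$ start at $(3,3,3)$. The argument $b$ violates (S1) and is lowered. Now $c$ has no defeater, violates (S3), and is lowered too. The algorithm returns $(3,2,2)$, the ordering of Example~\ref{ex:running}. If the attack $(a,c)$ is added, then $a$ violates (S1) at this point, and the ranks become $(2,2,2)$. The same moves can be repeated until a rank reaches $0$, so this instance is negative.
\end{example}

The proof of the main result is now complete. In the rest of the section we recover the explicit descriptions of the positive instances for Reductions 1--3, which are Propositions 2, 4 and 6 of \citet{zaninotto2026}.

\subsection{Preference-based Reduction 2: Weak attack removal}

Reductions 1, 2 and 3 \emph{preserve adjacency}. Indeed, every defeat joins adjacent arguments, and whenever one of these reductions drops an attack $(a,b)$, we have $a\prec b$ and $(b,a)$ is a defeat. As $K$ is symmetric, for $i\le3$ all arguments meet (S1) in $\AS^i_r$ if and only if $\C\cap K=\emptyset$.

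\begin{proposition}\label{prop:two}
An instance $(\AS,l)$ of $\EX_2$ is positive if and only if $l$ is complete in $\AS$.
\end{proposition}

\begin{proof}
If $l$ is complete in $\AS^2_r$, then (S1) holds in $\AS$ by the preceding observation, and (S2) and (S3) hold in $\AS$ because $\C_2\subseteq\C$. For the converse, a constant ranking leaves $\AS$ unchanged under every reduction.
\end{proof}

\subsection{Preference-based Reductions 1 and 3: Attack reflection}

\begin{proposition}\label{prop:onethree}
Let $i\in\{1,3\}$. An instance $(\AS,l)$ of $\EX_i$ is positive if and only if
\begin{enumerate}
  \item $\C\cap K=\emptyset$;
  \item each argument in $O$ is adjacent to an argument in $I$; and
  \item for $i=1$, there is a directed cycle in each connected component of $\AS_U$;\\
        for $i=3$, each argument in $U$ is adjacent to an argument in $U$.
\end{enumerate}
\end{proposition}

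\begin{proof}
Let $r$ be a solution. Since adjacency is preserved, Proposition~\ref{prop:local} gives everything except the cycle condition for $i=1$. For that condition, start in any component of $\AS_U$ and repeatedly move to a defeater in $U$, using (S3). The walk stays in the component and eventually closes a cycle of defeats. Under Reduction 1 a defeater ranks at least as high as its target, so $r$ is constant on this cycle. Its defeats are therefore attacks of $\AS$.

Conversely, assume the three conditions. Let $Z$ consist of the arguments of $\AS_U$ that lie on a directed cycle of $\AS_U$ if $i=1$, and of those that have an attacker in $U$ if $i=3$. By condition 3, $Z$ meets every component of $\AS_U$. Set $r=0$ on $I$ and $r=-1$ on $O$, and for $u\in U$ let $r(u)$ be minus the distance from $u$ to $Z$ in $\AS_U$.

Condition 1 gives (S1). Under both reductions, an argument defeats every adjacent argument of strictly lower rank. This gives (S2), by condition 2, and (S3) for the arguments in $U\setminus Z$. Finally, let $u\in Z$. If $u$ has an attacker in $Z$, as it always does for $i=1$, then the two are tied and the attack is a defeat. Otherwise $i=3$ and $u$ has an attacker $v\in U\setminus Z$. Since $v\notin Z$, we have $(u,v)\notin\C$, and so $(v,u)\in\C_2\subseteq\C_3$. In both cases $u$ meets (S3), and $r$ is a solution.
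\end{proof}

Their Corollary 1 follows as well.

\begin{corollary}
If $S_i$ denotes the class of positive instances of $\EX_i$, then $S_1\subseteq S_3$ and $S_1\cap S_4=S_3\cap S_4=S_2$.
\end{corollary}

\begin{proof}
In Proposition~\ref{prop:onethree}, condition 3 for $i=1$ implies condition 3 for $i=3$, so $S_1\subseteq S_3$. Proposition~\ref{prop:two} and a constant ranking give $S_2\subseteq S_1\cap S_4$. For an instance in $S_3\cap S_4$, condition 1 gives (S1) in $\AS$, while $\C_4\subseteq\C$ gives (S2) and (S3). Hence $S_3\cap S_4\subseteq S_2$.
\end{proof}

\section{Related and Future Work}\label{sec:related}

The closest work is that of \citet{zaninotto2026}, which contains the only earlier proof we know of. The tractability of the four problems, the characterisations and the corollary are their results. Two of our proof ideas also appear there. Their algorithm for Reduction 4 adjusts ranks monotonically, and is justified by comparing the current ranks with those of a fixed solution. Their construction for Reductions 1 and 3 orders undecided arguments by distance from a cycle.

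The simplification comes from Proposition~\ref{prop:monotone}, which lets the rank iteration act on the original instance under any of the four reductions. We thereby dispense with preference functions and their cycle-consistency condition, the four auxiliary graph classes, and the four propositions connecting those classes to the reductions. For Reduction 4, both the elimination of $\out$ arguments and the inductive construction of a ranking (Steps 1 and 2 of their Proposition 8) disappear. For the other reductions, tractability no longer passes through a characterisation.

Outside argumentation, repeatedly moving a coordinate that cannot stay where it is is a well-known technique. Algorithm~\ref{alg:lower} is an instance of lattice-linear predicate detection \citep{chase1998,garg2018}, with unsatisfied arguments in the role of forbidden coordinates. Proposition~\ref{prop:monotone} also implies that the pointwise maximum of two solutions is a solution, the closure property studied by \citet{jeavons1995}. For Reduction 4, the requirements take the forms $r(a)<r(b)$ and $r(a)\le\max_{b\in B}r(b)$. Up to reversing the order, such constraints occur in AND/OR scheduling \citep{mohring2004}, in the max-atom problem \citep{bezem2008}, and in temporal constraint satisfaction \citep{bodirsky2010}. We claim no novelty for the technique, and our proofs invoke no result from these papers.

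Within argumentation, \citet{mahesar2018,mahesar2024} compute sets of preferences from a given extension, aiming to list the solutions, of which there may be exponentially many. \citet{sadowski2026} use weak and strict rank constraints to test whether a prescribed defeat relation is induced by an audience in a value-based framework. In $\EX_i$ only the labelling is prescribed, and the defeats have to be chosen.

A natural question for future work is how far the method extends to other semantics. For the preferred semantics, for example, one must also enforce maximality, which our local conditions do not express.

\section{Conclusions}\label{sec:conclusions}

We have given one proof that, for finite frameworks and orderings with ties, the inverse problem under the complete semantics is solvable in polynomial time for all four standard reductions. Once each unwanted defeat is charged to its source, a satisfied argument remains satisfied when others are promoted. Lowering unsatisfied arguments from the top rank therefore never passes below a solution, and finds one whenever one exists.

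\end{document}
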